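# Testing equilibrium data of three indivisible commodities for M♮-convexity is NEXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether finitely many observations of total endowments and equilibrium prices can come from an economy with indivisible commodities in which costs are M♮-convex and utilities are M♮-concave and quasilinear in money. When prices and quantities are written in binary, we prove that this question is NEXP-complete for every fixed number of commodities from three on. Hence, with no unproved hypothesis, the strong substitutes condition has no polynomial-time revealed preference test. The hardness persists for data known to be consistent if half units may be traded. For two commodities the question is a linear program of exponential size, so three is the threshold unless EXP = NEXP.

## 1 Introduction

This paper studies the inverse of the problem of computing a competitive equilibrium. Murota and Tamura (2001) showed that equilibria of indivisible commodities can be computed efficiently from M♮-convex costs and M♮-concave utilities. An observer of a market, however, sees only quantities and prices. We determine how hard it is to tell from such observations whether the model can apply.

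In mathematical economics, questions of this kind belong to revealed preference theory. Afriat (1967) characterized the data generated by utility maximization by a small system of linear inequalities. Polisson and Quah (2013) showed that such a test survives indivisibility. For quasilinear utility the test is cyclic monotonicity (Brown and Calsamiglia, 2007). Brown and Matzkin (1996) initiated the study of data on endowments and equilibrium prices. For gross substitutes, Chambers, Echenique and Shmaya (2011) gave a test for two divisible goods.

Additional structure can make testing harder. Echenique (2014) proved NP-completeness for separable preferences with nine goods. The related problem of extending a partial set function to a submodular function was studied by Seshadhri and Vondrák (2014) and by Bhaskar and Kumar (2018). There the dimension grows with the input.

In discrete convex analysis (Murota, 1998, 2003), substitutability is expressed by M♮-concavity. For set functions it is equivalent to the gross substitutes condition of Kelso and Crawford (1982), as shown by Fujishige and Yang (2003). With several units of each commodity it corresponds to the strong substitutes condition of Milgrom and Strulovici (2009). Baldwin and Klemperer (2019) describe such utilities by the directions of the facets along which demand changes in price space. In two dimensions these facets form honeycombs in the sense of Knutson and Tao (1999). We use this geometric viewpoint.

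Our result is that consistency with the model is NEXP-complete already for three commodities, with data in binary. The problem therefore belongs to neither NP nor coNP. In particular, no analogue of Afriat's inequalities can be written down in polynomial time, even with integer variables. The hard instances have three further properties.

- They involve no ties. The observed prices are distinct, and in the consistent instances each observed bundle is the only one demanded.
- The inconsistent instances contradict the substitutes property of demand itself, without any appeal to utility maximization.
- All instances are consistent if half units are allowed, so the difficulty is due to indivisibility.

The proof stores an exponentially long integer sequence in a bundle of parallel facets. Polynomially many observations, taken beside such bundles, force them to be transported, added and compared. The construction needs large quantities and does not cover set functions.

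Section 2 describes the model. Section 3 collects facts on M♮-concavity and proves the upper bounds. Section 4 gives the reduction.

## 2 The Model

Let $K$ be a finite set of indivisible commodities. For $U:\mathbf Z^K\to\mathbf R\cup\{-\infty\}$, let $\operatorname{dom}U$ be the set on which $U$ is finite, and put
$$D_U(p)=\arg\max_{x}\{U(x)-\langle p,x\rangle\}\qquad(p\in\mathbf R^K).$$
We write $\chi_S$ for the characteristic vector of a set $S$, and $\chi_i$ for $\chi_{\{i\}}$.

The economies are those of Murota and Tamura (2001). Each producer $l$ has an M♮-convex cost $C_l$. Each consumer $h$ has ample money and a quasilinear utility given by an M♮-concave function $U_h$ with bounded domain. The aggregate cost is
$$\Psi(z)=\inf\Big\{\sum_l C_l(y_l)-\sum_h U_h(x_h)\ \Big|\ \sum_h x_h-\sum_l y_l=z\Big\}.$$
By Lemma 2.1 of that paper, $p\ge0$ is an equilibrium price vector for the total endowment $x$ if and only if $x\in D_{-\Psi}(p)$.

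A *data set* is a finite list of pairs $(p^t,x^t)\in\mathbf R_+^K\times\mathbf Z_+^K$. It is *rationalizable* if there is one economy in which, for every $t$, the vector $p^t$ is an equilibrium price vector for the total endowment $x^t$. In the decision problem the prices are integers. Let $B$ be the smallest integer box containing all $x^t$.

**Lemma 2.1** *A data set is rationalizable if and only if there is an M♮-concave $U$ with $\operatorname{dom}U\subseteq B$ and $x^t\in D_U(p^t)$ for all $t$.*

*Proof.* Suppose an economy rationalizes the data. Then $-\Psi$ is bounded above by an affine function, so it is M♮-concave by Theorem 3.1(a) below. Its restriction to $B$ is as required. Conversely, take a single consumer with utility $U$. ∎

## 3 M♮-concavity

### 3.1 Definitions

We adjoin an index $0$ to $K$. A price vector is extended by $p_0=0$, and a bundle by $x_0=-\sum_{k\in K}x_k$.

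A function $U$ with nonempty domain is *M♮-concave* if, for all extended bundles $x,x'\in\operatorname{dom}U$ and every $i$ with $x_i>x'_i$, there is $j$ with $x_j<x'_j$ such that
$$U(x)+U(x')\le U(x-\chi_i+\chi_j)+U(x'+\chi_i-\chi_j).\tag{1}$$
Its negative is *M♮-convex*. Restriction to a box that meets the domain preserves this property.

A function $V:\mathbf Z^K\to\mathbf Z$ is *L♮-convex* if $(\lambda,p)\mapsto V(p-\lambda\chi_K)$ is submodular.

**Theorem 3.1** (see Murota, 2003, Chapters 6 and 8)

(a) *Separable concave functions are M♮-concave. A supremal convolution of M♮-concave functions is M♮-concave if it never takes the value $+\infty$.*

(b) *Suppose $\operatorname{dom}U$ is a box. Then $U$ is M♮-concave if and only if any two extended bundles $x,x'\in\operatorname{dom}U$ with $\|x-x'\|_1=4$ satisfy (1) for some $i,j$ with $x_i>x'_i$ and $x_j<x'_j$.*

(c) *If $V:\mathbf Z^K\to\mathbf Z$ is L♮-convex, then $U(x)=\inf_{p\in\mathbf Z^K}\{V(p)+\langle p,x\rangle\}$ is M♮-concave.*

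### 3.2 Demand and indirect utility

For $i\in\{0\}\cup K$, define
$$p\le_i q\iff p_j-p_i\le q_j-q_i\quad\text{for all } j\in\{0\}\cup K.$$
We write $p<_iq$ if the inequality is strict for every $j\ne i$. A *substitutes demand function* is a map $d:\mathbf R^K\to\mathbf Z^K$ such that
$$p\le_i q\ \Longrightarrow\ d_i(p)\le d_i(q)\qquad(i\in\{0\}\cup K).\tag{2}$$
This is the single-valued form of condition (−M♮-GS) of Murota and Tamura (2001). For $i=0$ it says that the total quantity demanded does not rise when prices rise.

**Lemma 3.2** *Let $U$ be M♮-concave with bounded domain. If $p<_iq$, $x\in D_U(p)$ and $x'\in D_U(q)$, then $x_i\le x'_i$. Moreover, the lexicographically largest element of $D_U(p)$ defines a substitutes demand function.*

*Proof.* Suppose $p\le_iq$, $x\in D_U(p)$, $x'\in D_U(q)$ and $x_i>x'_i$. The exchange (1) raises the sum of the two surpluses by at least $(q_j-q_i)-(p_j-p_i)\ge0$. This is impossible if $p<_iq$.

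In general, it follows that both exchanged bundles are again demanded. One of them is lexicographically larger than the bundle it replaces. So $x$ and $x'$ are not both lexicographically largest. ∎

**Lemma 3.3** *Let $V:\mathbf R^K\to\mathbf R$ be convex, piecewise affine with finitely many pieces, and integer-valued on $\mathbf Z^K$. Suppose that all its breaks lie in hyperplanes $p_i-p_j=m$ with $i,j\in\{0\}\cup K$ and $m\in\mathbf Z$. Then there is an M♮-concave $U$ with bounded domain such that $D_U(p)=\{-\nabla V(p)\}$ wherever $V$ is differentiable.*

*Proof.* The gradient of the convex function $(\lambda,p)\mapsto V(p-\lambda\chi_K)$ jumps only along vectors $\chi_i-\chi_j$. Hence each partial derivative is nonincreasing in the other variables, and this function is submodular. Define $U$ by Theorem 3.1(c). Its domain is bounded because $V$ is Lipschitz.

The hyperplanes in the statement cut $\mathbf R^K$ into unimodular lattice simplices, on each of which $V$ is affine. So $\nabla V$ is integral, and the infimum defining $U$ may be taken over $\mathbf R^K$. Thus $U(x)-\langle p,x\rangle\le V(p)$, with equality exactly when $-x$ is a subgradient of $V$ at $p$. ∎

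### 3.3 Upper bounds

**Theorem 3.4** *Rationalizability is in NEXP. It is in NP if $|K|$ is fixed and the data are written in unary. For $|K|\le2$ it is equivalent to the feasibility of a linear system of exponential size, and so is in EXP.*

*Proof.* Guess a domain in $B$ containing all $x^t$, and an index $j$ for every instance of (1), such that the exchanged bundles stay in the domain. What remains is a linear system in the values of $U$. Its size is polynomial in $|B|$ and the input length. This proves the first two assertions.

Now let $|K|\le2$. Given $U$ as in Lemma 2.1, take $c$ larger than every observed price. The function $x\mapsto\max_y\{U(y)-c\|x-y\|_1\}$ on $\mathbf Z^K$ is finite and M♮-concave, and it still demands $x^t$ at $p^t$. So we may require $\operatorname{dom}U=B$.

An extended bundle has at most three coordinates. In Theorem 3.1(b), either the positive or the negative support of $x-x'$ is therefore a singleton. All admissible $i,j$ then give the same unordered pair of exchanged bundles, and nothing needs to be guessed. ∎

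## 4 Hardness for three commodities

We first encode a computation by a short program acting on polynomials. We then turn the program into an indirect utility function and take the data from its gradient. Finally, we recover a solution of the program from any demand function that fits the data.

### 4.1 Programs on a row of polynomials

Let $F=\sum_mF_m\tau^m$ be a polynomial with nonnegative coefficients. Its *mass* is $F(1)$, and we put $F[s]=\sum_{m\le s}F_m$ for real $s$. For polynomials of equal mass, write $F\succeq G$ if $F[s]\ge G[s]$ for all $s$. Equivalently, $(F-G)/(1-\tau)$ has nonnegative coefficients.

A *program* specifies masses $\mu_1,\dots,\mu_k\ge1$, degree bounds $N_1,\dots,N_k\ge 0$, and a sequence of instructions. All numbers are integers in binary. An *input* is a row of $k$ polynomials with nonnegative coefficients that have these masses and satisfy these degree bounds. The instructions act on the entries of the current row:

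- **Shift** multiplies one entry by $\tau^a$, where $a\ge0$.
- **Merge** replaces two adjacent entries by their sum.
- **Compare** takes adjacent entries $F,G$ of equal mass, with $F$ on the left, and requires $F\succeq G$.

A *solution* is an input that passes all comparisons.

**Lemma 4.1** *For every language in NEXP, one can construct in polynomial time from a word a program that has an integral solution if and only if the word is in the language. The program always has a half-integral solution.*

*Proof.* **Step 1: translated clauses.** Take a nondeterministic machine for the language that accepts with its head at the left end and then idles. We use its Cook–Levin tableau (Sipser, 2013, Section 7.4), of exponential side $S$. Each row is a configuration enclosed by two symbols #. Write the rows one after another as a string of length $S^2$, and introduce a Boolean variable for each symbol and position.

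The clauses express the following.

- Each position holds exactly one symbol.
- The first row is the initial configuration, and the last row is accepting.
- The positions $m,m+1,m+2,m+S,m+S+1,m+S+2$ do not form an illegal window, unless the first three contain the string ##.

The exception exempts the windows that wrap around the end of a row. These clauses fall into polynomially many families. Each family consists of the translates of one clause of bounded length over an interval of positions. Using one more array of variables $e$, replace each unit clause $\ell$ by $\ell\vee e$ and $\ell\vee\neg e$.

Concatenate the arrays of all variables and their negations into the coefficient sequence of a polynomial $\beta$ of degree at most $n-2$, where $n$ is a power of two. We require that all coefficients lie in $[0,1]$, that complementary literals sum to 1, and that every clause has sum at least 1. Assigning $1/2$ to every literal satisfies these requirements.

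The $j$th family of requirements gives constant lower and upper bounds on an interval of coefficients of $\Gamma_j\beta$. Here $\Gamma_j$ is a sum of boundedly many distinct monomials of degree less than $n$. On the other coefficients of degree less than $2n$, impose the redundant bounds $0$ and $\Gamma_j(1)$. With $\Gamma=\sum_j\tau^{2nj}\Gamma_j$, the whole system becomes
$$\Lambda^-\le\Gamma\beta\le\Lambda^+\quad\text{coefficientwise}.\tag{3}$$
The coefficients of $\Lambda^\pm$ are constant on polynomially many intervals. Hence
$$(1-\tau)\Lambda^+=E_1-E_2,\qquad(1-\tau)\Lambda^-=E_4-E_3,$$
where each $E_i$ has nonnegative integer coefficients and polynomially many terms.

**Step 2: two comparisons.** Put
$$R=\sum_{m<n}\tau^m=\prod_{2^j<n}(1+\tau^{2^j}).$$
The integer polynomials $W$ with $W(1)=n$ and $\deg W<n$ are exactly those of the form $W=R+(1-\tau)\beta$ with $\beta$ integral and $\deg\beta\le n-2$. If the coefficients of $\beta$ lie in $[0,1]$, those of $W$ are nonnegative. Condition (3) is equivalent to
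$$\Gamma R+E_1\succeq\Gamma W+E_2,\qquad\Gamma W+E_3\succeq\Gamma R+E_4.\tag{4}$$

**Step 3: the program.** Let $E$ be a polynomial with nonnegative integer coefficients. Suppose that an entry $X$ is followed by unused entries $Y_1,\dots,Y_q$ of the same mass, and then by one constant entry (degree bound 0) for each term of $E$. Require $X\succeq Y_1\succeq\dots\succeq Y_q$. Then shift these new entries and merge them. This produces an entry
$$X'\preceq(\tau^{a_1}+\dots+\tau^{a_q})X+E,$$
with equality when every $Y_i$ equals $X$. With unused entries on the left of $X$, the same operation gives $\succeq$ in place of $\preceq$.

Put $W$ in the middle of the row and the constant 1 at each end, with the necessary unused entries between them. Give the entries $Y_i$ the degree bound $n$.

Working rightward from the left end, $\log_2n+1$ operations produce $X\preceq\Gamma R+E_1$. One operation leftward from $W$ produces an adjacent entry $X'\succeq\Gamma W+E_2$. Require $X\succeq X'$. This enforces the first relation in (4), and it can be satisfied whenever that relation holds. The second relation is enforced symmetrically on the right of $W$. ∎

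### 4.2 The indirect utility of a program

Fix a program. Let $\mu=\sum_j\mu_j$, and let $N$ be $1+\max_jN_j$ plus the sum of all shift amounts. Every entry has degree at most $N$ throughout the program. Put $L=4N+8$. For an entry $F$, define
$$\varphi_F(s)=\sum_mF_m\max(m-s,0).$$
This function is convex and nonincreasing, vanishes for $s\ge N$, and has derivative $F[s]-F(1)$ at nonintegers.

We write prices as $(p_1,p_2,p_3)=(r,u,v)$, and think of $u$ as time. Given an input, we define a continuous function $V_0(r,u,v)$ on consecutive *strips*, which are intervals of $u$ with integer ends. At each end of a strip,
$$V_0=\sum_F\varphi_F(r-P_F),\tag{5}$$
where the sum runs over the current row. The *positions* $P_F$ are then integers independent of $v$, increasing from left to right. Initially consecutive positions differ by $20L$. Before the first strip and after the last, (5) holds with constant positions.

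**Moves.** In a move strip, (5) holds with some positions of the form $u+\text{const}$ and the others constant. A gap between neighbors is widened by moving all entries on its right, and narrowed by moving all entries on its left. Before each instruction we adjust the gaps, one at a time, to $20L$. The exception is the gap between two entries about to be merged or compared, which is set to $2L$. A strip of width 1 without motion precedes and follows each instruction.

**Shifts.** A shift replaces $(F,P_F)$ by $(\tau^aF,P_F-a)$. This does not change (5).

The other two instructions are called *gates*. Each occupies one strip, in which the entries not concerned keep their positions. We describe the $k$th gate in local coordinates, obtained by an integer translation. The origin of $v$ is placed at $-100Lk$. The origins of $r$ and $u$ are chosen so that the formula matches (5) at the start of the strip. Let $F$ be the left entry and $G$ the right one.

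**Compare gates.** For $-2L\le u\le2L$, use (5) with
$$P_F=\min(u,0),\qquad P_G=\max\{0,\ u,\ L+\min(u,v,0)\}.\tag{6}$$
For $v\ge0$ these positions stay at least $L$ apart. For $v\le-L$ we have $P_G=\max(u,0)$, so they meet at $u=0$.

**Merge gates.** For $-6L\le u\le4L$, put
$$P_F=\min(u,0),\qquad P_G=\min(u+2L,0),\qquad\xi=\max(v,-3L,u-3L),$$
and let the two entries contribute
$$\varphi_F(r-P_F)+\varphi_G(\min(r,\xi)-P_G).\tag{7}$$
The cutoff $\xi$ has no effect when $\xi-P_G\ge N$. This holds at both ends of the strip, and also whenever $v\ge L$. At the end of the strip, (7) equals $\varphi_{F+G}(r)$.

It remains to add a function of $(u,v)$ that restores convexity. For each compare gate put $\omega=\max(0,-u,-v-2L)$ in its local coordinates, and call its line $u=0$ *special*.

Let $\mathcal L$ be the set of lines in the $(u,v)$-plane that bound a strip or carry a break of a position, a cutoff or a function $\omega$. There are polynomially many. Each has an equation $\ell=0$, where $\ell$ is $u$, $v$ or $u-v$ plus an integer. Define
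$$V=V_0+Q,\qquad Q=2\mu\Big(\sum_{\ell\in\mathcal L\text{ not special}}|\ell|+\sum_{\text{compare gates}}\omega\Big).$$
The strips, the positions and $Q$ depend only on the program.

**Lemma 4.2** *If the input is a solution, then $V$ is convex. If it is an integral solution, then $V$ satisfies the hypotheses of Lemma 3.3. If it is a half-integral solution, then $2V$ does.*

*Proof.* Over a cell of the arrangement $\mathcal L$, each position and cutoff equals $0$, $u$ or $v$ plus an integer. Also
$$\varphi_G(\min(r,\xi)-P_G)=\max\{\varphi_G(r-P_G),\ \varphi_G(\xi-P_G)\}.$$
So $V$ is convex over each cell, and all its breaks lie in planes $p_i-p_j\in\mathbf Z$. The integrality assertions are clear. It suffices to check that the normal derivative jumps upward across each line of $\mathcal L$.

The partial derivatives of $V_0$ have absolute value at most $\mu$, so they jump by at most $2\mu$. The function $Q$ compensates for this on every nonspecial line. By the terms $\omega$, it also does so on the part $v>-2L$ of every special line.

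On the part $v<-2L$ of a special line, the only terms that break are
$$\varphi_F(r-\min(u,0))+\varphi_G(r-\max(u,0)).$$
Their derivative in $u$ jumps by $\varphi_F'(r)-\varphi_G'(r)=F[r]-G[r]$. This is nonnegative because $F\succeq G$. ∎

### 4.3 The observations

A *probe* is a parametrized segment
$$\Pi(s)=q+s\chi_S\qquad(-\tfrac14\le s\le N+\tfrac14),$$
where $\emptyset\ne S\subseteq\{1,2,3\}$. We use the three kinds of probes below. Their total number $T$ is polynomial and does not depend on the parameter $\delta$ occurring in them. We set $\delta=1/(300T\mu)$.

**Track probes.** Regard a shift or a merge as ending the entries concerned and creating a new one. The *track* of an entry is the part of the global line $v=0$, within the strips, over which the entry exists. It is modified at gates as follows, in local coordinates $(u,v)$.

- At a merge gate, the tracks of $F$ and $G$ leave the line at $u=-L$ and descend to end at $(-L,2L)$. The track of $F+G$ starts at $(0,2L)$, runs to $(L,2L)$, and ascends to the line.
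- At a compare gate, the track of $G$ receives a branch descending to $(-L/2,-3L)$. The track of $F$ receives a branch descending to $(L/2,-3L)$.

Along its track, an entry is at distance at least $L/2$ from every other entry, and no cutoff has any effect.

Cut each track at its corners, its branch points and its crossings with $\mathcal L$. All cut points are integral. Displace each piece $[c,c']$, where $c\le c'$, as follows.

- If it is parallel to the $u$-axis, use the segment from $c+(2\delta,\delta)$ to $c'+(-2\delta,\delta)$.
- If it is parallel to the $v$-axis, use the segment from $c+(\delta,2\delta)$ to $c'+(\delta,-2\delta)$.

The displaced segment meets no line of $\mathcal L$. Over each of its two ends $\tilde c$, place the probe $s\mapsto(P_F(\tilde c)+s,\tilde c)$. Near the parallelogram spanned by these two probes,
$$V=\varphi_F(p_1-p_j-\text{const})+\text{affine}\qquad\text{for some }j\in\{0,2,3\}.\tag{8}$$

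**Shift probes.** For a shift by $a$, let $\Pi$ be the last track probe of the old entry. Add the probe $\Pi-a\chi_1$.

**Merge probes.** At each merge gate add the following nine probes, in local coordinates $(r,u,v)$. The last column is used in Lemma 4.5.

| Probe | Point with parameter $s$ | Varying components |
|---|---|---|
| $A^1$ | $(s-L,\ -L,\ 2L)$ | 1, 2 |
| $A^2$ | $(s-L,\ -L,\ s-L+\delta)$ | 1, 2 |
| $A^3$ | $(s-L,\ -L,\ s-L-\delta)$ | 1, 2 |
| $A^4$ | $(s-\delta,\ -\delta,\ -L)$ | 1, 2 |
| $B^1$ | $(s,\ -L,\ 2L)$ | 0, 1 |
| $B^2$ | $(s+\delta,\ -L,\ s)$ | 0, 3 |
| $B^3$ | $(L,\ -\delta,\ s)$ | 0, 3 |
| $C^1$ | $(s,\ -\delta,\ s+\delta)$ | 0, 1, 2 |
| $C^2$ | $(s,\ -\delta,\ 2L)$ | 0, 1, 2 |

These probes lie in the region $|r|<2L$, $-2L<u<0$, $|v|<3L$. The lines of this gate miss the region. So do all other lines of $\mathcal L$, because the origins of distinct gates differ by at least $100L$ both in $v$ and in $u-v$. Hence, in this region,
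$$V=\varphi_F(r-u)+\varphi_G(\min(r,v))+\text{affine}.\tag{9}$$

A point is *pinned* if it is an end of a probe, or if it is the point with parameter $N_j+\frac14$ on the first probe of the $j$th input entry. Within maximum-norm distance less than $\delta/2$ of a pinned point, $V$ is affine.

The gradient there does not depend on the input. Indeed, each $\varphi_F$ is evaluated at an argument that is negative or exceeds the degree bound of $F$. The gradient can therefore be computed in polynomial time.

For every pinned point $p$, the data set records the bundle $-\nabla V(p)$ at the eight prices
$$p\pm\tfrac\delta4\chi_i\quad(i=1,2,3),\qquad p\pm\tfrac\delta4\chi_K.\tag{10}$$
Duplicate observations are deleted. We make the data nonnegative and integral at the end of the section.

### 4.4 Recovering a solution

Let $d$ be a substitutes demand function with $d=-\nabla V$ at every pinned point. Put $w=-d$, with components $w_0,\dots,w_3$ summing to zero. By (2),
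$$p\le_iq\ \Longrightarrow\ w_i(p)\ge w_i(q).$$

Along a probe with direction $\chi_S$, the component $w_i$ is nondecreasing for $i\in S$ and nonincreasing otherwise. It is integer-valued, and its pinned end values differ by at most $\mu$. So these $4T$ functions have at most $4T\mu$ discontinuities in all.

Since $4T\mu\cdot20\delta<1/3$, there is $\theta\in[\frac13,\frac23]$ such that all of them are constant on every interval
$$[m+\theta-10\delta,\ m+\theta+10\delta]\qquad(m=0,\dots,N-1).$$
Define integer sequences
$$\Pi_i(m)=w_i(\Pi(m+\theta))-w_i(\Pi(-\tfrac14))\qquad(m=0,\dots,N-1).$$

Write $\Pi\lesssim_i\Pi'$ if both of the following hold.

- The component $w_i$ has the same value at the initial points of $\Pi$ and $\Pi'$.
- For some $\sigma$ with $|\sigma|\le10\delta$, we have $\Pi(s)\le_i\Pi'(s+\sigma)$ for all $0\le s\le N$.

**Lemma 4.3** *The following statements hold.*

(a) *$\sum_{i=0}^3\Pi_i=0$. If $w_i$ has the same value at both ends of $\Pi$, then $\Pi_i=0$.*

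(b) *If $\Pi\lesssim_i\Pi'$, then $\Pi_i\ge\Pi'_i$.*

(c) *Suppose that $\Pi$ and $\Pi'$ have direction $\chi_1$ and the same initial value of $w_1$, and that $\|\Pi(0)-\Pi'(0)\|_\infty\le4\delta$. Then $\Pi_1=\Pi'_1$.*

*Proof.* Assertion (a) follows from $\sum_iw_i=0$ and monotonicity along the probe. Assertion (b) follows from (2) and the choice of $\theta$. In (c), both $\Pi\lesssim_1\Pi'$ and $\Pi'\lesssim_1\Pi$ hold with $\sigma=8\delta$. ∎

**Lemma 4.4** *All track probes of one entry have the same sequence $\Pi_1$.*

*Proof.* On each of them, the initial value of $w_1$ is minus the total mass of this entry and the entries on its right. Positions are 1-Lipschitz in the maximum norm. So probes next to the same cut point agree by Lemma 4.3(c).

Now let $\Pi,\Pi'$ be the two probes of one piece, and let $j$ be as in (8). They have the same initial vector $w$, and Lemma 4.3(a) gives $\Pi_1=-\Pi_j$ and $\Pi'_1=-\Pi'_j$.

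Passing from one probe to the other either changes a single price other than $p_1,p_j$, or changes $p_1$ and $p_j$ by the same amount. After exchanging the probes if necessary, we therefore have both $\Pi\lesssim_1\Pi'$ and $\Pi\lesssim_j\Pi'$. Thus $\Pi_1\ge\Pi'_1$ and $-\Pi_1\ge-\Pi'_1$. ∎

We call this common sequence the *reading* of the entry.

**Lemma 4.5** *At a merge gate, the reading of the new entry is the sum of the readings $f$ and $g$ of the two old entries.*

*Proof.* By (9), at the pinned points of the merge probes, and up to one additive constant for each component,
$$w_0=-G[\min(r,v)],\qquad w_2=-F[r-u],$$
$$(w_1,w_3)=\begin{cases}(F[r-u]+G[r],\ 0)&(r<v),\\ (F[r-u]+G(1),\ G[v]-G(1))&(r>v).\end{cases}$$
Here $F,G$ may come from any input. These formulas show that only the components listed in the table differ between the two ends of a probe. They also give the equalities of initial values needed below.

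By Lemma 4.3(a) and (c), $A^1_2=-A^1_1=-f$ and $B^1_0=-B^1_1=-g$.

We have $C^1\lesssim_iC^2$ for $i=0,1,2$, and $C^1_3=C^2_3=0$. The components of each probe sum to zero, so $C^1_i=C^2_i$ for all $i$.

The coordinates in the table give
$$C^2\lesssim_2A^1,\quad A^4\lesssim_2C^1,\quad A^4\lesssim_1A^3,\quad A^2\lesssim_2A^3,\quad A^2\lesssim_1A^1,$$
with $\sigma=\delta,0,0,2\delta,0$ respectively. Since $A^k_1=-A^k_2$ for every $k$, we obtain
$$A^1_2\le C^2_2=C^1_2\le A^4_2\le A^3_2\le A^2_2\le A^1_2.$$
Hence $C^2_2=-f$.

The table also gives
$$B^1\lesssim_0C^2,\quad C^1\lesssim_0B^3,\quad B^2\lesssim_3B^3,\quad B^2\lesssim_0B^1,$$
with $\sigma=0,\delta,0,\delta$ respectively. Since $B^k_3=-B^k_0$ for $k=2,3$, we obtain
$$B^1_0\ge C^2_0=C^1_0\ge B^3_0\ge B^2_0\ge B^1_0.$$
Hence $C^2_0=-g$.

It follows that $C^2_1=f+g$. By Lemma 4.3(c), this is the sequence of the first track probe of the new entry. ∎

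**Lemma 4.6** *At a compare gate, the readings $f$ and $g$ of the left and right entries satisfy $f\ge g$.*

*Proof.* The probes at the ends of the branches of $G$ and $F$ are, respectively,
$$\Pi(s)=(s,\,-L/2+\delta,\,-3L+2\delta),\qquad\Pi'(s)=(s,\,L/2+\delta,\,-3L+2\delta).$$
Both satisfy (8) with $j=0$. So $\Pi_0=-g$ and $\Pi'_0=-f$. Clearly $\Pi(s)\le_0\Pi'(s)$.

It remains to compare the initial values of $w_0=-(\partial_r+\partial_u+\partial_v)V$. At each initial point, one of $F,G$ has position $u$ and contributes zero. The other has position 0 and contributes the common mass of $F$ and $G$. The remaining entries contribute equally at the two points.

The quantity $(\partial_u+\partial_v)Q$ changes only across breaks of $Q$ on lines where $u$ or $v$ is constant. The only such line of $\mathcal L$ between the two points is the special line, and $Q$ has no break along its part $v<-2L$.

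Thus $\Pi\lesssim_0\Pi'$, and $-g\ge-f$. ∎

**Lemma 4.7** *If some substitutes demand function equals $-\nabla V$ at all pinned points, then the program has an integral solution.*

*Proof.* The reading $f$ of the $j$th input entry is a nondecreasing integer sequence with values in $[0,\mu_j]$. By the additional pinned point, $f(m)=\mu_j$ for $m\ge N_j$. So $f(m)=F[m]$ for a polynomial $F$ with nonnegative integer coefficients, mass $\mu_j$ and degree at most $N_j$.

Run the program on these polynomials. We claim that every entry $F$ has the reading $m\mapsto F[m]$. Merges preserve this property by Lemma 4.5.

For a shift, let $\Pi$ be the last probe of the old entry and $\Pi'=\Pi-a\chi_1$. Their initial values of $w_1$ agree, so $w_1$ is constant between their initial points. Hence $\Pi'_1(m)=0$ for $m<a$, and $\Pi'_1(m)=\Pi_1(m-a)$ otherwise. By Lemma 4.3(c), $\Pi'_1$ is the reading of the new entry. This proves the claim.

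All comparisons are now passed by Lemma 4.6. ∎

### 4.5 The main theorems

**Theorem 4.8** *For every language in NEXP, one can construct in polynomial time from a word a data set $(p^t,x^t)$ with three commodities and distinct positive integer price vectors, written in binary, such that the following statements hold.*

(a) *If the word is in the language, then some M♮-concave $U$ with bounded domain has $D_U(p^t)=\{x^t\}$ for all $t$.*

(b) *Otherwise the data are not rationalizable, and no substitutes demand function satisfies $d(p^t)=x^t$ for all $t$. Both assertions remain true if each price is changed by at most 1.*

(c) *In either case, the data $(p^t,2x^t)$ are rationalizable.*

*Proof.* Apply the construction of Section 4.3 to the program of Lemma 4.1. Multiply the prices by $16/\delta$, which makes them integral. Then translate prices and bundles by integer vectors to make them positive. These changes preserve M♮-concavity and (2), so we may argue in the original coordinates.

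Assertions (a) and (c) follow from Lemmas 4.1, 4.2 and 3.3.

For (b), the permitted change of each price is $\delta/16$ in the original coordinates. Let $p$ be pinned and let $i\in\{0,1,2,3\}$. Even after the change, two of the prices in (10) satisfy $q<_ip<_iq'$, and both carry the bundle $-\nabla V(p)$.

If a substitutes demand function $d$ fits the data, (2) therefore gives $d(p)=-\nabla V(p)$. If the data are rationalizable, take $U$ from Lemma 2.1. By Lemma 3.2, its lexicographic selection is a substitutes demand function with the same property. In both cases Lemmas 4.7 and 4.1 show that the word is in the language. ∎

The prices in this construction are exponentially large, so (b) tolerates only exponentially small relative errors. Combining the reduction with the upper bounds, we obtain our conclusion.

**Theorem 4.9** *For every fixed $|K|\ge3$, rationalizability of data written in binary is NEXP-complete, and it belongs to neither NP nor coNP. With data written in unary it is NP-complete. For $|K|\le2$ the binary problem is in EXP, and so is not NEXP-hard unless EXP = NEXP.*

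*Proof.* For three commodities, NEXP-completeness follows from Theorems 3.4 and 4.8. Further commodities can be added with quantity zero in every observation. By Lemma 2.1 this does not affect rationalizability.

The nondeterministic time hierarchy theorem gives NP ≠ NEXP (Seiferas, Fischer and Meyer, 1978), so the problem is not in NP. If it were in coNP, then NP ⊆ NEXP ⊆ coNP. This would give NP = coNP = NEXP, a contradiction.

For the unary case, apply the same reduction to a language in NP. The side $S$ of the tableau is then polynomial. So are $n$, $N$, $\mu$, $1/\delta$ and all the numbers in the data. Membership in NP and the assertion for $|K|\le2$ are in Theorem 3.4. ∎

## References

Afriat, S. N., 1967, The construction of utility functions from expenditure data, International Economic Review 8, 67–77.

Baldwin, E. and P. Klemperer, 2019, Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities, Econometrica 87, 867–932.

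Bhaskar, U. and G. Kumar, 2018, Partial function extension with applications to learning and property testing, arXiv:1812.05821.

Brown, D. J. and C. Calsamiglia, 2007, The nonparametric approach to applied welfare analysis, Economic Theory 31, 183–188.

Brown, D. J. and R. L. Matzkin, 1996, Testable restrictions on the equilibrium manifold, Econometrica 64, 1249–1262.

Chambers, C. P., F. Echenique and E. Shmaya, 2011, Testable implications of gross substitutes in demand for two goods, American Economic Journal: Microeconomics 3(1), 129–136.

Echenique, F., 2014, Testing for separability is hard, arXiv:1401.4499.

Fujishige, S. and Z. Yang, 2003, A note on Kelso and Crawford's gross substitutes condition, Mathematics of Operations Research 28, 463–469.

Kelso, Jr., A. S. and V. P. Crawford, 1982, Job matching, coalition formation, and gross substitutes, Econometrica 50, 1483–1504.

Knutson, A. and T. Tao, 1999, The honeycomb model of $GL_n(\mathbf C)$ tensor products I: Proof of the saturation conjecture, Journal of the American Mathematical Society 12, 1055–1090.

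Milgrom, P. and B. Strulovici, 2009, Substitute goods, auctions, and equilibrium, Journal of Economic Theory 144, 212–247.

Murota, K., 1998, Discrete convex analysis, Mathematical Programming 83, 313–371.

Murota, K., 2003, Discrete Convex Analysis (SIAM, Philadelphia).

Murota, K. and A. Tamura, 2001, Computation of competitive equilibria of indivisible commodities via M-convex submodular flow problem, RIMS Preprint No. 1316, Kyoto University.

Polisson, M. and J. K.-H. Quah, 2013, Revealed preference in a discrete consumption space, American Economic Journal: Microeconomics 5(1), 28–34.

Seiferas, J. I., M. J. Fischer and A. R. Meyer, 1978, Separating nondeterministic time complexity classes, Journal of the ACM 25, 146–167.

Seshadhri, C. and J. Vondrák, 2014, Is submodularity testable?, Algorithmica 69, 1–25.

Sipser, M., 2013, Introduction to the Theory of Computation, 3rd edition (Cengage, Boston).
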